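# Tight Approximation Bounds for Parallel MRI with Edge-Masked MRF Priors, Assuming Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Raj, Singh and Zabih reconstruct parallel MR images by minimizing a least squares term plus an edge-preserving MRF prior. We ask how well any efficient algorithm can minimize this energy, for real intensities and a Potts or truncated linear prior. Let $\kappa$ be the condition number of the normal equations. We give randomized algorithms, polynomial in the input size and $\kappa$, with approximation ratio $O(\kappa^{1/3})$ at twofold acceleration and $O(\kappa^{1/2})$ for every real encoding matrix of full column rank. Assuming the Unique Games Conjecture, we prove matching hardness: $\Omega(\kappa^{1/3})$ at twofold acceleration and $\Omega(\kappa^{1/2})$ at every higher one. The hard instances use an 8-connected grid with smoothing switched off on some neighbor pairs. On the full grid we show, unconditionally, that expansion moves can stop a factor $\Omega(\kappa^2)$ from the optimum even when every move is computed exactly.

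## 1. Introduction

Parallel imaging shortens an MR scan by a factor $R$ and leaves a linear inverse problem to be solved. The conditioning of this problem controls how much noise is amplified, and is usually reported as the geometry factor $g$ [15]. Edge-preserving priors matter most when the conditioning is poor.

Raj, Singh and Zabih [16] minimize the resulting energy with expansion moves, which they compute by the roof duality construction of Hammer *et al.* [7]. Their analysis bounds the error of a single move. It leaves open how close the final image is to the minimum energy, and how much better another method could do.

We determine the best possible guarantee up to an absolute constant, assuming the Unique Games Conjecture, when the set of smoothed neighbor pairs is part of the input. This is the situation when an edge map from a reference scan switches the prior off across known boundaries. For fixed $R$, the best ratio is of order $g^{2/3}$ if $R=2$, and of order $g$ if $R\ge3$.

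The difference has a simple source. A relaxation gives each pixel a distribution over intensities, from which one value must be chosen. With two aliased pixels, the data term asks this choice to commute with shifts and reflections. A trimmed mean does so, and is insensitive to rare events. With three aliased pixels the choice must also respect sums, which forces it close to the ordinary mean.

Sections 2 and 3 define the problem and state the results. Section 4 gives the example for expansion moves, section 5 the algorithms, and section 6 the matching lower bounds.

## 2. The reconstruction problem

We minimize, over $\mathbf x\in\mathbb R^n$,

$$E(\mathbf x)=\|\mathbf y-H\mathbf x\|^2+P(\mathbf x),\qquad P(\mathbf x)=\lambda\sum_{(p,q)\in\mathcal N_s}V(x_p-x_q).\tag{1}$$

The separation cost is the truncated linear cost $V(t)=\min(|t|/\tau,1)$ for $\tau>0$, or the Potts cost $V(t)=[t\ne0]$ for $\tau=0$. The matrix $H$ is real and has full column rank. We write $\sigma$ and $\kappa\sigma$ for the extreme eigenvalues of $Q=H^tH$.

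Let $\mathbf z=Q^{-1}H^t\mathbf y$ be the SENSE reconstruction [15]. The first term of (1) is a nonnegative constant plus

$$D(\mathbf x)=(\mathbf x-\mathbf z)^tQ(\mathbf x-\mathbf z).$$

We drop the constant and write $E^*$ for the minimum energy. Restoring the constant only improves our upper bounds, and it is zero in all our examples.

In parallel imaging the image consists of $R$ side-by-side *bands* of equal width. The $R$ pixels at the same position in their bands are aliased together, and $Q$ has one $R\times R$ block for each such class. The block is the Gram matrix of the pixels' coil sensitivities, normalized to have unit diagonal. With $g^2=\max_p(Q^{-1})_{pp}$, taking traces of a block and its inverse gives $g^2\le\kappa\le R^2g^2$.

### 2.1. Related work

For diagonal $H$, constant factors follow from expansion moves for the Potts model [2, 6], and from linear programming for both priors [3, 9]. Since $D(\mathbf x)\le\kappa\sigma\|\mathbf x-\mathbf z\|^2\le\kappa D(\mathbf x)$, denoising the SENSE image gives ratio $O(\kappa)$. This is the best earlier bound we know for (1) in general. The graph cut methods of [16, 17] come with no approximation ratio. Xu and Fan [19] prove recovery guarantees under a restricted isometry condition.

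The closest algorithmic work is by Nguyen and Tardos [12], who obtain a constant factor at twofold acceleration with the truncated linear cost. As we understand their formulation, it treats the superimposed parts as separate images, with no smoothness terms between them. Our hard instances depend on such terms, which (1) contains.

Exact minimization of inverse Potts and Mumford–Shah energies is NP-hard [1, 18]. Lin, Mirrokni and Woodruff [10] give a condition number lower bound for bicriteria sparse regression, assuming a small-set expansion hypothesis. We know of no earlier tight bound in $\kappa$ for (1).

We use several known tools:

- correlated sampling [9] and random intervals [3];
- Maurey's averaging argument [14];
- splitting a diagonal term off a quadratic form, as in perspective relaxations [20];
- the conversion of integrality gaps into hardness by Ene, Vondrák and Wu [5], which builds on [11].

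The view of rounding as a stable function of local distributions appears in [4].

## 3. Results

**Theorem 1** *For rational input with any graph $\mathcal N_s$ and any $\tau\ge0$, a randomized algorithm running in time polynomial in the input length and $\kappa$ finds an image of expected energy at most*

1. *$(2.3\sqrt\kappa+5)\,E^*$, for any real $H$ of full column rank;*
2. *$(5\kappa^{1/3}+15)\,E^*$, for parallel imaging with $R=2$.*

**Theorem 2** *Assume the Unique Games Conjecture [8]. Fix $R\ge2$ and rationals $\kappa>1$ and $\tau\ge0$. Let*

$$f=\tfrac34\kappa^{1/3}\ \text{ if }R=2,\qquad f=\tfrac1{13}\sqrt\kappa\ \text{ if }R\ge3,$$

*and suppose $f>1$. It is NP-hard to approximate $E^*$ within a factor $f$ on parallel imaging instances with acceleration $R$ and condition number $\kappa$. This holds with nonnegative sensitivities, and with $\mathcal N_s$ a subset of the 8-connected pairs that is the same inside every band.*

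A proof of the conjecture has recently been announced [13]. We use it only as a hypothesis. Theorem 2 also limits randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 3** *Let $R=2$, $\kappa\ge20$ and $\tau\ge0$. On the full 4- or 8-connected grid there are a noise-free instance and an image $\mathbf x$ with $E(\mathbf x)\ge(\kappa^2/3600)E^*$ that has the following property. For every real $\alpha$, the optimal $\alpha$-expansion leaves $\mathbf x$ unchanged, and so does the method of [16], with every pixel where $x_p\neq\alpha$ consistent.*

## 4. The limits of expansion moves

In an $\alpha$-expansion, a binary variable $b_p$ decides whether $p$ moves to $\alpha$. The method of [16] introduces a second copy $b'_p$ (their $1-\bar b_p$) and minimizes a doubled energy $\tilde{\mathcal E}$, formed as follows.

- Unary terms are averaged over $b_p$ and $b'_p$.
- Submodular pair terms, which include all terms of the prior, are averaged over $(b_p,b_q)$ and $(b'_p,b'_q)$.
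- Other pair terms are averaged over $(b_p,b'_q)$ and $(b'_p,b_q)$.

A pixel is consistent if $b_p=b'_p$.

PROOF OF THEOREM 3: Let $\eta=2/(\kappa+1)<1/8$, and give every block of $Q$ the off-diagonal entry $1-\eta$. Two slowly varying coils $(\cos\theta,\sin\theta)$, with $\theta$ linear in the column index, achieve this. By rescaling intensities and $\lambda$, we may assume $\tau\le\eta/2$. Set

$$\lambda=1/100,\qquad W=\lceil\lambda/\eta^2\rceil-1\ge\kappa^2/800,\qquad C=4+\lceil\eta^{-1/2}\rceil.$$

The true image $\mathbf z$ has $M\ge2$ rows and four vertical stripes of width $W$, with intensities

$$C+1,\quad C-1,\quad -C-1,\quad -C+1.$$

Let $\mathbf x$ equal $\mathbf z$ on even rows. On odd rows let it be $C$ in the left half and $-C$ in the right half. Then $E(\mathbf z)\le9\lambda M$. Every vertical pair is cut in $\mathbf x$, so $E(\mathbf x)\ge2\lambda WM$. This gives the ratio.

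Let $\mathbf u=\mathbf x-\mathbf z$. On each aliased pair $\mathbf u$ is $0$ or $\pm(1,-1)$, so $Q\mathbf u=\eta\mathbf u$. Displacing the pair by $\mathbf d\in\mathbb R^2$ therefore changes its data term by $\mathbf d^tQ\mathbf d+2\eta\,\mathbf u\cdot\mathbf d$.

Take $\alpha\ge0$; the other case is symmetric. Put

$$d_p=\alpha-x_p,\qquad c_p=\min(d_p^2+2\eta u_pd_p,\ 1/8).$$

If the right pixel of a pair moves, then $\|\mathbf d\|\ge C-1$, and the change is at least $\eta\|\mathbf d\|(\|\mathbf d\|-2\sqrt2)\ge1$. So in all four configurations of the pair, the change is at least the sum of $c_p$ over the pixels that move.

For a set $B$ of pixels with $x_p\ne\alpha$, let $\Phi(B)$ be $\sum_{p\in B}c_p$ plus the change in $P$ when $B$ moves. Moving $B$ changes $E$ by at least $\Phi(B)$. Likewise

$$\tilde{\mathcal E}-E(\mathbf x)\ge\tfrac12\big(\Phi(B)+\Phi(B')\big),$$

where $B$ and $B'$ are the sets selected by the two copies. It suffices to show $\Phi(B)>0$ for nonempty $B$.

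If $|d_p|\ge1/2$ then $c_p=1/8>8\lambda$, so removing $p$ from $B$ strictly lowers $\Phi$. We may thus assume $0<|d_p|<1/2$ on $B$. All pixels of $B$ then have the same old intensity and the same displacement $d$. Cut pairs keep their full cost, so no term of $P$ decreases.

If the old intensity is $C\pm1$, every $c_p$ is positive. If it is $C$, consider the left half of an odd row that meets $B$.

- If the whole half-row lies in $B$, it splits into pairs of pixels with $u_p=1$ and $u_p=-1$. Each pair contributes at least $\min(2d^2,1/8-\eta^2)>0$.
- Otherwise a horizontal pair in it acquires the cost $\lambda V(d)$. Its values $c_p$ sum to at least $-W\min(\eta^2,2\eta|d|)\ge-W\eta^2V(d)>-\lambda V(d)$.

Hence $\Phi(B)>0$. ■

If $\alpha$ is restricted to integers, no pixel has $0<|d_p|<1/2$. The width $W$ is then arbitrary, and the ratio is unbounded for fixed $\kappa$. With real labels, the exponent 2 is exact for the Potts model.

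**Proposition 1** *If $\tau=0$ and no $\alpha$-expansion with $\alpha\in\mathbb R$ improves $\mathbf x$, then $E(\mathbf x)\le4\kappa^2E^*$.*

PROOF: Let $\mathbf x^*$ be optimal, with data and prior terms $D^*$ and $P^*$. Put $\mathbf d=\mathbf x^*-\mathbf x$ and $\Delta=\mathbf d^tQ\mathbf d$. Partition the pixels, and for each part consider adding $t\mathbf d$ on that part alone. The changes in $D$ sum to at most $t(D^*-D(\mathbf x)-\Delta)+t^2\kappa\Delta$.

First partition by the value of $(x_p,x_p^*)$ and take $t=1/\kappa$. These moves are expansions, and their changes in $P$ sum to at most $2P^*$. Thus $D(\mathbf x)\le D^*+2\kappa P^*$, and so $\Delta\le2D(\mathbf x)+2D^*\le4D^*+4\kappa P^*$.

Next use the level sets of $\mathbf x^*$ with $t=1$. As in [2], the changes in $P$ sum to at most $2P^*-P(\mathbf x)$. Hence $E(\mathbf x)\le D^*+2P^*+(\kappa-1)\Delta\le4\kappa^2E^*$. ■

## 5. Our rounding methods

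### 5.1. The relaxation

To *dither* onto a discrete set $\Lambda\subset\mathbb R$, draw one uniform $\theta\in[0,1)$. For $t$ between consecutive points $a<b$ of $\Lambda$, set $r(t)=b$ if $(t-a)/(b-a)>\theta$, and $r(t)=a$ otherwise. Then $r(t)$ has mean $t$ and variance at most $(b-a)^2/4$. Since $r$ is monotone and $V$ is concave on $[0,\infty)$,

$$\mathbb E|r(s)-r(t)|=|s-t|,\qquad \mathbb E\,V(r(s)-r(t))\le V(s-t).\tag2$$

**Lemma 1** *For fixed $\epsilon>0$ we can compute, in time polynomial in the input length and $\kappa$, a finite set $\Lambda$ with $\min_{\Lambda^n}E\le(1+\epsilon)E^*$.*

PROOF: If $E(\mathbf z)=0$, use the entries of $\mathbf z$. Otherwise some neighbors have $\Delta=|z_p-z_q|>0$, and $E^*\ge E_0=\min(\lambda V(\Delta/2),\sigma\Delta^2/8)$. A minimizer satisfies $\sigma\|\mathbf x^*-\mathbf z\|^2\le E^*\le E(\mathbf z)$.

Choose positive rationals $h$ and $\nu$, maximal up to a constant factor, with $\kappa\sigma nh^2\le\epsilon E_0$ and $\kappa\nu^2\le\epsilon$. Let $\Lambda$ contain every $z_p$ and every $z_p\pm h(1+\nu)^j$, for $j=0,1,\dots$ until the offset exceeds $\sqrt{E(\mathbf z)/\sigma}$.

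The labels around $x_p^*$ are at most $\max(h,\nu|x_p^*-z_p|)$ apart. In expectation, dithering $\mathbf x^*$ does not raise $P$, and raises $D$ by at most $\kappa\sigma(nh^2+\nu^2\|\mathbf x^*-\mathbf z\|^2)/4\le\epsilon E^*$. ■

In this section $\epsilon=1/1000$. Our relaxations choose the distribution of a random label $X_p\in\Lambda$ for each pixel. For each $(p,q)\in\mathcal N_s$ they also choose a joint distribution with these marginals. The prior becomes $\lambda\sum\delta_{pq}$, where $\delta_{pq}=\mathbb E\,V(X_p-X_q)$.

*Correlated sampling* [9] takes distributions on a common finite set and efficiently draws one sample from each. Any two samples differ with probability at most twice the total variation distance between their distributions.

We also partition the line into *cells*. These are half-open intervals of length $\tau$ with a uniformly random offset, or single points if $\tau=0$. Two labels $s,t$ lie in different cells with probability $V(s-t)$. (It is enough to use offsets that are multiples of a common rational divisor of $\tau$ and the labels.) Given the partition, let $\beta_{pq}$ be the probability that $X_p$ and $X_q$ lie in different cells. Its mean over partitions is $\delta_{pq}$.

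### 5.2. Arbitrary encoding matrices

**Lemma 2** *We can sample an image $\mathbf Y$ such that each $Y_p$ is distributed as $X_p$, and $\mathbb E\,V(Y_p-Y_q)\le5\delta_{pq}$ for all $(p,q)\in\mathcal N_s$.*

This is essentially the rounding of [3, 9]. We include a proof for unevenly spaced labels.

PROOF: Choose each pixel's cell by correlated sampling. Then choose its label from the conditional distribution in that cell, using one uniformly random quantile for all pixels. The cells of $p$ and $q$ differ with probability at most $2\beta_{pq}$, which settles the case $\tau=0$.

Let $\tau>0$, and consider a cell $c$ that both pixels can choose. Let $m_c$ be the larger of $\Pr(X_p\in c)$ and $\Pr(X_q\in c)$. Let $\pi_c$ be the probability that both labels lie in $c$, and $\delta_c$ the contribution of this event to $\delta_{pq}$.

Restrict the joint distribution to $c\times c$ and divide by $m_c$. This extends to a coupling of the two conditional distributions, with cost at most $(\delta_c+m_c-\pi_c)/m_c$. Inside a cell $V(t)=|t|/\tau$, so the quantile coupling costs no more. Both pixels choose $c$ with probability at most $m_c$. Summing over $c$ gives at most $\delta_{pq}+2\beta_{pq}$. Now add the $2\beta_{pq}$ above and average over partitions. ■

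PROOF OF THEOREM 1, PART 1: Let $\mathbf m$ be the vector of means of the $X_p$. We solve the convex quadratic program with objective

$$(\mathbf m-\mathbf z)^t(Q-\sigma I)(\mathbf m-\mathbf z)+\sigma\sum_p\mathbb E(X_p-z_p)^2+\lambda\sum\delta_{pq}.$$

It agrees with $E$ on point masses. Its first two terms add up to $D(\mathbf m)+\sigma\sum_p\operatorname{Var}X_p$.

Output the average $\mathbf x$ of $T$ independent samples from lemma 2. The separation cost of an average is at most the sum of the separation costs, so

$$\mathbb E\,E(\mathbf x)\le D(\mathbf m)+\frac{\kappa\sigma}T\sum_p\operatorname{Var}X_p+5T\lambda\sum\delta_{pq}.$$

With $T=\lceil\sqrt{\kappa/5}\rceil$ we lose a factor of at most $\sqrt{5\kappa}+5$. The stated bound absorbs a factor $1+\epsilon$ from lemma 1, and another from replacing $\sigma$ by a rational lower estimate. ■

### 5.3. Twofold acceleration

Now $D$ is a sum over aliased pairs of the forms

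$$\psi(u,u')=|\rho|(u\pm u')^2+(1-|\rho|)(u^2+u'^2),\tag3$$

evaluated at $(x_p-z_p,\ x_{p'}-z_{p'})$. Here $\rho$ is the off-diagonal entry of the pair's block, and $\pm$ is its sign. We give each aliased pair a joint distribution as well, and replace $\psi$ by its expectation $\bar\psi$. The relaxation is a linear program.

The *lower*, *middle* and *upper thirds* of a distribution are obtained by evaluating its quantile function at a uniform point of $(0,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1)$. Let $\operatorname{tm}(Y)$ be the mean of the middle third of $Y$. This trimmed mean commutes with shifts and with negation. By Cauchy–Schwarz and the optimality of the quantile coupling for squared distance, any jointly distributed $Y,Y'$ satisfy

$$(\operatorname{tm}Y-\operatorname{tm}Y')^2\le3\,\mathbb E(Y-Y')^2.\tag4$$

Put $m_p=\operatorname{tm}(X_p)$, fix an integer $T\ge2$, and round as follows.

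1. By correlated sampling, choose for each pixel a cell according to the lower third of $X_p$. Do the same for the upper third. Let $I_p$ be the smallest closed interval containing both cells. It contains the support of the middle third, and hence $m_p$.
2. If $|I_p|\le2\tau$, set $x_p=m_p$. Otherwise dither $m_p$ onto the $T+1$ evenly spaced points spanning $I_p$, with the same $\theta$ at all pixels.

**Lemma 3** *$\mathbb E\,V(x_p-x_q)\le(12+3T)\delta_{pq}$ for all $(p,q)\in\mathcal N_s$.*

PROOF: Fix the partition, and write $\beta=\beta_{pq}$ and $\pi_c=\Pr(X_p\in c,\ X_q\in c)$. The lower third of $X_p$ gives the cell $c$ the mass

$$3\min\Big(\Pr(X_p\in c),\big(\tfrac13-\Pr(X_p<c)\big)_+\Big)\ \ge\ 3\min\Big(\pi_c,\big(\tfrac13-\beta-\textstyle\sum_{c'<c}\pi_{c'}\big)_+\Big).$$

The same bound holds for $X_q$, and the right side sums over $c$ to $(1-3\beta)_+$. So the two distributions on cells are within total variation distance $3\beta$. The upper thirds behave in the same way. Averaging over partitions gives $\Pr(I_p\ne I_q)\le12\delta_{pq}$.

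Suppose $I_p=I_q=I$. If $F_p$ is the distribution function of $X_p$, then that of its middle third is $3F_p-1$ clipped to $[0,1]$. Both middle thirds are supported in $I$, so

$$|m_p-m_q|\le3\int_I|F_p-F_q|\le3\,\mathbb E\min(|X_p-X_q|,|I|)\le3\max(|I|,\tau)\,\delta_{pq}.$$

If $|I|\le2\tau$, this gives $V(m_p-m_q)\le6\delta_{pq}\le3T\delta_{pq}$. Otherwise both pixels use the same grid, with step $|I|/T$. By (2) they differ with probability at most $3T\delta_{pq}$. ■

**Lemma 4** *The expected data term of each aliased pair is at most $(3+13.5\,\kappa/T^2)\,\bar\psi$.*

PROOF: Apply (4) to each of the three squares in (3). This shows that the data term at $(m_p,m_{p'})$ is at most $3\bar\psi$. Since $\mathbb E\,x_p=m_p$, rounding adds at most $(1+|\rho|)(\operatorname{Var}x_p+\operatorname{Var}x_{p'})$.

Let $s_p=\mathbb E(X_p-z_p)^2$. Draw $a$ and $b$ from the lower and upper thirds, conditioned on the chosen cells. Unconditionally they are distributed as those thirds, so

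$$\mathbb E(b-a)^2\le2\,\mathbb E(a-z_p)^2+2\,\mathbb E(b-z_p)^2\le6s_p.$$

If $|I_p|>2\tau$ then $|I_p|\ge3\tau$, so $b-a\ge|I_p|-2\tau\ge|I_p|/3$. Hence $\operatorname{Var}x_p\le9\cdot6s_p/(4T^2)$. Finally, $(1+|\rho|)(s_p+s_{p'})\le\kappa\bar\psi$ by (3). ■

PROOF OF THEOREM 1, PART 2: Take $T=\lceil(4.5\kappa)^{1/3}\rceil$. The factors in lemmas 3 and 4 are both at most $15+4.96\kappa^{1/3}$. The stated bound absorbs the factor $1+\epsilon$ from lemma 1. ■

## 6. Lower bounds for all efficient algorithms

Let $k=\min(R,3)$ and $\rho=(\kappa-1)/(\kappa+k-1)$. For $\zeta\in\mathbb R$ define

$$q_\zeta(t_1,\dots,t_k)=\rho\Big(\sum_i(t_i-\zeta)\Big)^2+(1-\rho)\sum_i(t_i-\zeta)^2.$$

The matrix $Q_0$ of this form has unit diagonal, smallest eigenvalue $\sigma=1-\rho$, and largest eigenvalue $\kappa\sigma\le3$.

A *system* $F$ is a nonnegatively weighted sum of *data terms* $q_\zeta$ and *Potts terms* $[X_u\ne X_v]$, applied to arbitrary variables. A *fractional solution* gives each variable a distribution, and each term a joint distribution of its arguments with these marginals. Its cost is the weighted sum of the expected values of the terms. This is the basic linear programming relaxation.

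A variable may fill several arguments of a term, which then need only share its marginal. This is shorthand for distinct copies tied by very heavy Potts terms, which cost nothing in the fractional solution.

### 6.1. Two small examples

**Lemma 5** *There is a system whose minimum over the reals is at least $s$, and which has a finitely supported rational fractional solution of cost $c$, where $s/c>f$. It uses two rational values of $\zeta$, one of them $0$.*

PROOF FOR $k=2$: Let $s=1+\rho$ and

$$F=q_0(X_0,X_0)+q_1(X_1,X_1)+s\,[X_0\ne X_1].$$

Since $q_\zeta(t,t)=2s(t-\zeta)^2$, we have $F\ge s$ whether or not $X_0=X_1$.

Let $\xi$ be uniform on $L$ points with unit spacing, symmetric about $0$. For $\zeta=0,1$, give $X_\zeta$ the distribution of $\zeta+\xi$, and give its data term the arguments $(\zeta+\xi,\zeta-\xi)$. Each data term costs $(1-\rho)(L^2-1)/6$. The two variables can be coupled to differ with probability $1/L$. With $\ell=(3\kappa/2)^{1/3}$,

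$$\frac cs=\frac{L^2-1}{3\kappa}+\frac1L=\frac3{2\ell}+\frac{(L-\ell)^2(1+2\ell/L)-1}{2\ell^3}.$$

Let $L$ be the integer nearest to $\ell$. The last numerator is then at most $0$, so $s/c\ge(4\kappa/9)^{1/3}>f$.

PROOF FOR $k=3$: For an integer $m\ge0$, let $s=\frac\rho9(3/4)^m$ and

$$F=q_{1/3}(X_0,X_0,X_0)+\sum_{j=1}^m3^jq_0(X_{j-1},X_j,X_j)+4^mq_0(O,O,O)+s\,[X_m\ne O].$$

If $X_m\ne O$ then $F\ge s$. Otherwise put $e_0=3X_0-1$, $e_j=X_{j-1}+2X_j$ and $e_*=3X_m$. Then

$$F\ge\rho\Big(e_0^2+\sum_{j=1}^m3^je_j^2+4^me_*^2\Big),\qquad \frac13=-\frac{e_0}3+\sum_{j=1}^m(-2)^{j-1}e_j+\frac{(-2)^me_*}3.$$

Cauchy–Schwarz gives

$$\frac19\le\frac F\rho\Big(\frac29+\sum_{j=1}^m\frac{4^{j-1}}{3^j}\Big)\le\frac F\rho\Big(\frac43\Big)^m,$$

so again $F\ge s$.

For the fractional solution, let $O=0$. Let $X_j$ equal $(-1)^j$ with probability $2^{-j}/3$, and $0$ otherwise. In the first term, exactly one random argument is $1$. In term $j$, whenever $X_{j-1}$ is nonzero, exactly one of the other two arguments is nonzero, chosen at random. Otherwise all three are $0$.

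The part of each data term with coefficient $\rho$ then vanishes. The data terms cost

$$(1-\rho)\Big(\frac23+\frac43\sum_{j=1}^m(3/2)^j\Big)\le4(1-\rho)(3/2)^m,$$

and the Potts term costs $s2^{-m}/3$. With $v=3\cdot2^m$ and $v_0=\sqrt{\kappa-1}/6$, this gives $c/s\le v/v_0^2+1/v$.

As $f>1$, we have $\kappa>169$ and $v_0>3/\sqrt2$. So some $m\ge0$ puts $v$ within a factor $\sqrt2$ of $v_0$. Then $c/s\le\sqrt{162/(\kappa-1)}<13/\sqrt\kappa$. ■

### 6.2. From gaps to hardness

We use the following result.

**Theorem 4 (Ene, Vondrák and Wu [5, section 4])** *Fix a finite set $\Lambda$ and a finite family of $[0,1]$-valued cost functions over $\Lambda$ that includes $[a\ne b]$. Suppose a weighted sum of these functions has minimum at least $s$ and a fractional solution of cost $c>0$. Assume the Unique Games Conjecture, and let $1<r<s/c$. Given such a sum and a threshold $t>0$, it is NP-hard to distinguish minimum at most $t$ from minimum at least $rt$.*

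This theorem needs a finite label set, while our intensities are real. By rescaling we assume $\tau\le1$ from now on, so that $V$ is the Potts cost on the integers.

**Lemma 6** *For $Z\ge1$ and $\epsilon>0$, every sufficiently large interval of integers $\Lambda$ centered at $0$ has the following property. Let $F$ be a nonnegatively weighted sum of terms $V(X_u-X_v)$ and of data terms with $|\zeta|\le Z$, the latter of total weight $\omega$. Then*

$$\min_\Lambda F\le(1+\epsilon)\big(\inf_{\mathbb R}F+3\omega\big).$$

PROOF: Dither a real assignment onto the integers. In expectation no separation cost rises, and each data term rises by at most $9/4$.

Next, for a threshold $b\ge2Z$, replace every value of magnitude greater than $b$ by $0$. No Potts cost rises. Consider a data term whose largest argument had magnitude $a$. It is unchanged if $a\le b$. Otherwise its old value is at least $\sigma a^2/4$, and its new value is at most $12\kappa\sigma b^2$. So it can rise only if $b<a<\sqrt{48\kappa}\,b$, and then by a factor of at most $48\kappa$.

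Choose $b=2Z(48\kappa)^{j/2}$, with $j$ uniform among the first $\lceil48\kappa/\epsilon\rceil$ nonnegative integers. Each term can rise for at most one $j$, so its expected relative increase is at most $\epsilon$. ■

Fix $r$ with $f<r<s/c$, and a small rational $\epsilon>0$. Put $\gamma=3/\epsilon$.

In the system of lemma 5, multiply all values and each $\zeta$ by an integer $K$, and all Potts weights by $K^2$. Both $s$ and $c$ scale by $K^2$. For a suitable large $K$, the fractional solution is supported on integers, and the gap still exceeds $r$ after $\gamma$ is added to every $q_\zeta$.

Take $\Lambda$ from lemma 6, large enough to contain this support. Let $U$ be an integer bounding both functions $q_\zeta+\gamma$ on $\Lambda^k$. Apply theorem 4 to the Potts cost and the functions $(q_\zeta+\gamma)/U$. For systems $F$ of total data weight $\omega$, it is then NP-hard to distinguish

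$$\min_\Lambda F\le t-\gamma\omega\qquad\text{from}\qquad\min_\Lambda F\ge rt-\gamma\omega.\tag5$$

We may assume $\gamma\omega\le t$, since otherwise the first case is impossible.

We may also assume that $t\ge1$ and that all weights are $1$, with repeated terms allowed. To see this, start with a slightly larger $r$ and cap the Potts weights at $rt$. Round all weights up to multiples of $\epsilon't/(UN)$, where $N$ is the number of terms and $\epsilon'$ is a small constant. This adds at most $\epsilon't$ to $F+\gamma\omega$. After rescaling, the weights are polynomially bounded integers.

### 6.3. Drawing a system as an image

**Lemma 7** *From a system $F$ as in (5) with unit weights, we can build in polynomial time an instance of the kind described in theorem 2 with*

$$\frac{\min_\Lambda F}{1+\epsilon}-3\omega\ \le\ \frac{E^*}\lambda\ \le\ \min_\Lambda F+\epsilon.$$

PROOF: *The graph.* Split each data term into $U$ *pieces* of weight $1/U$. Each piece gets $k$ vertices called *ports*, one per argument, and the $i$th port is assigned to band $i$.

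A variable with $N_v$ occurrences in pieces and Potts terms gets a *hub*, which is an $N_v\times N_v$ grid assigned to band 1. The left ends of its rows are *terminals*, one per occurrence.

For each Potts term, join its two terminals. Join each port to its terminal. If the port is in band 1 or 3, subdivide this edge by a vertex in band 2. The resulting graph $G$ has degree at most 4. Each edge stays within a band or joins consecutive bands, and every edge at a port is of the second kind.

*The drawing.* Merge the $k$ ports of each piece into one vertex, and draw the result in a single band, with edges as rectilinear paths. An edge between bands $i$ and $i+1$ is drawn as two paths. One runs from its band-$i$ end to the right border. The other runs from the left border, in the same row, to its other end. From each merged port one more path runs to the bottom.

Degrees are still at most 4. Giving each path its own well-spaced rows and columns therefore yields a drawing of polynomial size, in which paths meet only at shared ends and isolated crossings.

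At a crossing placed at the origin, reroute the two paths as

$$(-1,0),(0,0),(1,1),(2,0)\qquad\text{and}\qquad(0,-1),(1,0),(0,1).$$

They are now 8-connected and share no pixel. Let $n_0$ be the area of the drawing and $A=\lceil n_0/\epsilon\rceil$. Add $A$ rows below it, and extend each downward path through them. These $A$ pixels form the piece's *strip*.

Copy the picture into all $R$ bands. Let $\mathcal N_s$ contain the consecutive pixel pairs of all paths in all copies. For each edge of $G$ between two bands, add the one pair that joins its two paths across the border of those bands.

Then $\mathcal N_s$ contains a subdivision of $G$, with a strip attached to each port. Everything else is either a dead-end path at a port or lies in a separate component.

*The data.* Let every block of $Q$ be $Q_0\oplus I_{R-k}$. This is realized by one coil with sensitivity $\sqrt\rho$ on the first $k$ bands, together with one private coil for each band. By the four-square theorem, each coil can be replaced by four with nonnegative rational sensitivities.

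Let $\mathbf z$ equal the piece's $\zeta$ on its strips in bands $1,\dots,k$, and $0$ elsewhere. Set $\mathbf y=H\mathbf z$ and $\lambda=AU$.

*The upper bound.* Take an assignment $X$ over $\Lambda$. Give the value $X_v$ to the hub of $v$, to the paths leading to its ports, and to everything hanging from those ports. Give the path of each Potts term the value at one of its ends. Set all other pixels to $0$.

The prior is $\lambda$ times the Potts part of $F(X)$, and the strips cost $\lambda$ times the data part. The $n_0$ aliasing classes above the strips cost at most $U$ each, which is at most $\epsilon\lambda$ in total. The remaining classes cost nothing.

*The lower bound.* Discard all data costs except the terms $q_\zeta$ on the strips, and divide by $\lambda$. What remains has unit separation weights and total data weight $\omega$. By lemma 6 it has a $\Lambda$-valued solution of cost at most $(1+\epsilon)(E^*/\lambda+3\omega)$.

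For each hub we choose $X_v\in\Lambda$ so that the number of terminals differing from $X_v$ is at most the number of cut pairs in the hub. If there are at least $N_v$ cut pairs, any value will do. Otherwise some column of the hub is uncut, and we take its value. Each row whose terminal differs from this value contains a cut pair.

Now consider a Potts term or a piece. Suppose its terminals agree with the values $X_v$, and its own paths and strips are uncut. Then it costs the same in $F(X)$ as in the image. Otherwise it costs at most $1$ in $F(X)$, and we charge this to one of its own differing terminals or cut pairs. Nothing is charged twice, so $F(X)\le(1+\epsilon)(E^*/\lambda+3\omega)$. ■

PROOF OF THEOREM 2: Apply lemma 7 to (5), using $t\ge1$ and $3\omega=\epsilon\gamma\omega\le\epsilon t$. The two cases give

$$\frac{E^*}\lambda\le(1+\epsilon)t-\gamma\omega\qquad\text{and}\qquad\frac{E^*}\lambda\ge\Big(\frac r{1+\epsilon}-\epsilon\Big)t-\gamma\omega.$$

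For small $\epsilon$, the ratio of the two coefficients of $t$ exceeds $f$. Subtracting $\gamma\omega\le t$ from both bounds only increases their ratio. ■

## 7. Comparison with [16]

Section 5.1 of [16] suggests that exact expansion moves would bring the guarantees of [2]. Theorem 3 shows that the approximation guarantee does not carry over, even with no inconsistent pixels. The theorem concerns a particular local minimum, so a good starting image may avoid it. Theorem 1 supplies a starting image whose guarantee is kept by any method that never raises the energy.

| Method | $R=2$ | $R\ge3$ |
|---|---|---|
| Local minima of exact expansions (Potts) | $\Theta(\kappa^2)$ | $O(\kappa^2)$ |
| SENSE followed by denoising | $O(\kappa)$ | $O(\kappa)$ |
| Theorem 1 | $O(\kappa^{1/3})$ | $O(\kappa^{1/2})$ |
| Hardness on masked grids, assuming Unique Games | $\Omega(\kappa^{1/3})$ | $\Omega(\kappa^{1/2})$ |

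For the Potts model, the growth with $\kappa$ in our hard instances comes from the neighbor pairs that cross from one band to the next. Without them the instances are metric labeling problems over $\Lambda^R$ with the Hamming distance, for which [2] gives a factor of $2R$.

The constants in theorems 1 and 2 do not match, and they separate $R=2$ from $R=3$ only for very large $\kappa$. Theorem 2 needs the freedom to omit neighbor pairs, and it uses diagonal neighbors for crossings. It makes no claim about the full grid with uniform weights, or about 4-connected grids. We have not treated complex intensities.
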